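\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Chunks of Size $\Theta(L/\gamma^2)$ Are Necessary and Sufficient to Approach Capacity without Feedback over Line Networks with Arbitrary Traffics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how large the chunks of a feedback-free chunked network code must be if, for long messages, it is to deliver a fraction $1-\gamma$ of the capacity of every traffic over a line network of $L\geq2$ links. For $\gamma\leq 1/20$, the answer is $\Theta(L/\gamma^2)$. The converse allows any precode, any overlap between chunks, any recoding within chunks, and any message-independent scheduling rule, even an adaptive one. As $L\to\infty$ and $\gamma\to0$, the optimal size lies between $(2-o(1))L/\gamma^2$ and $(4+o(1))L/\gamma^2$. The upper bound comes from a precoded binary code with random scheduling, and holds over every network with $L-1$ relays. For chunks of size at most $L^{1-\eta}$, with $\eta>0$ fixed, the best guaranteed fraction of the capacity of a line network lies between $\Omega(1/\log^2L)$ and $O(1/\log L)$. Under Bernoulli losses with known parameters, chunks of size $O(\log L)$ suffice for a fixed gap, so arbitrary traffics require exponentially larger chunks.
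\end{abstract}

\section{Introduction}
Maymounkov, Harvey and Lun~\cite{MHL} introduced chunked codes (CC) to lower the cost of random linear network coding. The message is cut into \emph{chunks} of $\alpha$ vectors, and each packet combines the vectors of a single chunk, drawn at random by its sender. The chunk size sets the number of operations per packet and the length of the encoding vectors. The nodes need neither feedback nor a model of the traffic.\footnote{A \emph{traffic}, also called a schedule, lists the transmissions that succeed. Its \emph{capacity} is the number of packets that could be routed to the sink if the list were known in advance.} The price is a gap to the capacity, which closes only as $\alpha$ grows.

For a line network of $L$ links with an arbitrary deterministic traffic, Heidarzadeh and Banihashemi~\cite{HB11} proved that a precoded CC has a relative gap $\gamma$ when $\alpha$ is of order $(L^3/\gamma^3)\log(L/\gamma)$. In~\cite{HB12}, they turned to Bernoulli losses, and found sufficient sizes that in several cases are only log-linear in $L$. They concluded that probabilistic traffics permit a better tradeoff than arbitrary ones. Both sides of this comparison are sufficient conditions for one particular code. It thus leaves open how small the chunks can really be, and whether an unknown traffic carries an inherent cost.

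Many other designs keep the restriction that packets are combined only within a chunk. They include overlapped and expander chunked codes~\cite{HB11,SZK,LSS,TYY}, batched sparse codes~\cite{YY}, and adaptive recoding~\cite{BAR}. Over memoryless line networks, blocks of length $O(\log L)$ approach the capacity~\cite{NFT}, and converses for batched codes are given in~\cite{WYDZ}. Scheduling with feedback is studied in~\cite{HBF}. We know of no earlier converse that covers all scheduling rules and forces the chunks to grow faster than logarithmically in $L$.

In this paper, we optimize over all feedback-free codes that recode within chunks and schedule independently of the message. Let $C(\alpha,L)$ be the largest fraction of the capacity that such a code can guarantee, for long messages, over every traffic on a line network with $L\geq2$ links and $M=L-1$ relays. Our results are the following.
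\begin{itemize}
\item For all $\alpha$ and $L$,
\[\frac1{10}\sqrt{\frac{M}{M+\alpha}}\;\leq\;1-C(\alpha,L)\;\leq\;5\sqrt{\frac M\alpha}.\]
If $M\to\infty$ and $\alpha/M\to\infty$, the constants improve to $\sqrt2-o(1)$ and $2+o(1)$. In this regime, no choice of overlap, precode, field or scheduling rule can save more than a factor $2+o(1)$ in chunk size over a precoded binary CC (Theorems~\ref{thm:gap}, \ref{thm:ccp} and~\ref{thm:main}).
\item If $\alpha\leq L^{1-\eta}$ for a fixed $\eta>0$, then $C(\alpha,L)=O(1/\log L)$. Guaranteeing any fixed positive fraction of the capacity requires $\alpha\geq L/(\log L)^{O(1)}$ (Theorem~\ref{thm:small}).
\item A precoded scheme whose relays only forward packets guarantees the fraction $(2-o(1))/\ln^2L$ as $L\to\infty$ (Theorem~\ref{thm:fwd}).
\item The guarantees for CC, with or without precoding, hold over every network with $M$ relays. The topology, the delays and the losses may be arbitrary, provided that they are independent of the code (Theorems~\ref{thm:cc} and~\ref{thm:ccp}).
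\end{itemize}

The converses are the main contribution. A relay cannot tell whether its packets get through steadily or in rare bursts. The possibility of bursts forces it to spread its transmissions over many chunks. Under a steady traffic, this spreading causes fluctuations that accumulate along the line.

The analysis of CC builds on the reduction to queues by Lun et al.~\cite{LMKE}, including their device of holding some packets in reserve. It also uses the discrete-time Burke property~\cite{HsuBurke}. Product-form queues were applied to coded gossip in~\cite{BAL}, and square-root laws for long tandems of queues go back to~\cite{GW}. The forwarding rule is inspired by harmonic broadcasting~\cite{JT}.

\section{Network Model and Problem Setup}
\subsection{Transmission and Loss Model}
The line network has nodes $v_0,\dots,v_L$, and link $i$ goes from $v_{i-1}$ to $v_i$. The source $v_0$ holds $k$ independent uniform message vectors from a nontrivial finite vector space $\mathcal F$ over $\mathbb F_2$. The sink $v_L$ must recover them. We write $M=L-1\geq1$.

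Time is slotted, and every non-sink node transmits one packet in every slot.\footnote{A node with nothing to send transmits a dummy packet.} A traffic is a finite set of pairs $(i,t)$, meaning that the packet sent over link $i$ in slot $t$ is \emph{successful}. Such a packet is available to $v_i$ from slot $t+1$ on, and all other packets are lost. The capacity of a traffic is the largest number of disjoint paths $(1,t_1),\dots,(L,t_L)$ of successful packets with $t_1<\dots<t_L$. The traffic is fixed in advance and is unknown to the nodes. There is no feedback, and memory is unlimited.

\subsection{Problem Setup}
A \emph{general chunked code} (GCC) with chunk size $\alpha$ has the following parts.
\begin{enumerate}
\item An arbitrary \emph{precode} maps the message to a finite or countable family of chunks, each consisting of at most $\alpha$ vectors of $\mathcal F$.
\item Every packet has a \emph{header}, which contains the \emph{label} of a chunk and any amount of other control data. The header is a function of the sender, the slot, and the headers that the sender has received, with their arrival times.
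\item Every packet has a \emph{payload} in $\mathcal F$. For a packet with label $c$, the payload is a function of the data in 2) and of the payloads with label $c$ that the sender has received. At the source, the vectors of chunk $c$ take the place of these payloads.
\item The sink applies an arbitrary decoder to everything that it has received.
\end{enumerate}
These maps need not be linear. They may depend on a random \emph{seed} shared by all the nodes, which is independent of the message and of the traffic. The CC of~\cite{MHL} is the special case in which the labels are independent and uniform, and the payloads are uniformly random linear combinations. Overlapping chunks correspond to a precode that repeats message vectors.

A rate $R$ is \emph{achievable} if there is a sequence of such codes, with $n\to\infty$ and $k/n\to R$, whose failure probability tends to $0$ uniformly over all traffics of capacity at least $n$. The codes may depend on $n$ and $L$. We define $C(\alpha,L)$ as the supremum of the achievable rates. It is nondecreasing in $\alpha$. We write $x^+=\max\{x,0\}$, and $\log$ is to base $2$.

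\section{Arbitrary Traffics over Line Networks}
We first describe the traffics used in the converses. We then treat large chunks, small chunks, and chunks of size one.

\subsection{Counters and Burst Traffics}
Fix a GCC. For each chunk $c$, give $v_i$ a counter $m_{i,c}$. The source has $m_{0,c}=\alpha$, and the other counters start at $0$. When a packet with label $c$ succeeds over link $i$, replace $m_{i,c}$ by $\min\{m_{i,c}+1,m_{i-1,c}\}$, using the values at the start of the slot. The packet is \emph{effective} if the counter increases. Counters never decrease, and $m_{i,c}\leq m_{i-1,c}$ at all times. For $i\geq1$, let $Z_i$ be the final value of $\sum_cm_{i,c}$.

\begin{lemma}\label{lem:count}
If the code fails with probability at most $\epsilon$ over a traffic, then $\E Z_L\geq(1-\epsilon)k-1$.
\end{lemma}
\begin{IEEEproof}
Fix the seed, which fixes all the headers. As the message varies, the list of payloads with label $c$ held by $v_i$ takes at most $|\mathcal F|^{m_{i,c}}$ values. This follows by induction: a new packet multiplies the number of values by at most $|\mathcal F|$, and the whole list is a function of the sender's list. Hence the sink sees one of at most $|\mathcal F|^{Z_L}$ outcomes. It decodes correctly with probability at most $\min\{1,2^{Z_L-k}\}\leq(Z_L+1)/k$. Now average over the seed.
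\end{IEEEproof}

A \emph{burst traffic} is built link by link. On link $1$, the successful slots are $y(n+1)^{L-1}$ for $1\leq y\leq n$. Suppose that the $y$th successful packet on link $i<L$ is in slot $t$. Then \emph{window} $y$ of link $i+1$ is the set of $n$ slots
\[\{t+j(n+1)^{L-i-1}:1\leq j\leq n\}.\]
A \emph{pattern} for link $i+1$ is a list of nonnegative integers $b_1,\dots,b_n$ with sum $n$, such that $b_1+\dots+b_y\leq y$ for every $y$. In window $y$, a uniformly random set of $b_y$ slots is made successful, independently of all other choices.

The successful slots on link $i$ are multiples of $(n+1)^{L-i}$. So $v_i$ has received exactly $y$ packets throughout window $y$ of link $i+1$. The $j$th successful packet on link $i+1$ lies in a window $y\geq j$, and hence every burst traffic has capacity $n$. We write $m_{i,c}(y)$ for the counter just after the $y$th successful packet on link $i$.

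Fix any $r<C(\alpha,L)$, and put $\gamma=1-r$. By Lemma~\ref{lem:count}, there are arbitrarily large $n$ for which some GCC satisfies
\begin{equation}\label{eq:basic}
\E Z_i\geq rn=(1-\gamma)n\qquad\text{for all $i$ and all choices of patterns.}
\end{equation}
We consider such a code in the next two subsections.

Let $\mathcal G_i$ be the $\sigma$-field generated by the seed and the traffic on links $1,\dots,i$. For the relay $v_i$, let $\pi_c(y)$ be the fraction of the slots of window $y$ in which it uses label $c$. Then $\sum_c\pi_c(y)=1$. As there is no feedback, $\pi_c(y)$ is $\mathcal G_i$-measurable and \emph{does not depend on the pattern of link $i+1$}. Given $\mathcal G_i$, window $y$ delivers $b_y\pi_c(y)$ packets with label $c$ on average.

\subsection{Large Chunks: The Gap to the Capacity}
The first step shows that a good code must spread its labels almost as widely as a CC does.

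\begin{lemma}\label{lem:spread}
For every relay $v_i$, all patterns on the preceding links, and all $1\leq y\leq n$,
\[\E\sum_c\Big(\pi_c(y)-\frac\alpha n\Big)^+\leq\frac{2\gamma n}{y}.\]
\end{lemma}
\begin{IEEEproof}
Let $m_c=m_{i,c}(n)$. On link $i+1$, place $y$ successes in window $y$ and the other $n-y$ in window $n$. If $S_c$ of them have label $c$, then
\[Z_{i+1}\leq\sum_c\min\{S_c,m_c\}=n-\sum_c(S_c-m_c)^+.\]
By~\eqref{eq:basic} and Jensen's inequality given $\mathcal G_i$,
\begin{equation}\label{eq:two}
\E\sum_c\big(y\pi_c(y)+(n-y)\pi_c(n)-m_c\big)^+\leq\gamma n.
\end{equation}
We have $\sum_c(n\pi_c(n)-m_c)=n-Z_i\geq0$. So the case $y=n$ of~\eqref{eq:two} also gives $\E\sum_c(m_c-n\pi_c(n))^+\leq\gamma n$. Finally,
\[y\Big(\pi_c(y)-\frac{m_c}n\Big)=\big(y\pi_c(y)+(n-y)\pi_c(n)-m_c\big)+\frac{n-y}{n}\big(m_c-n\pi_c(n)\big).\]
Take positive parts, sum over $c$, and use $m_c\leq\alpha$.
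\end{IEEEproof}

Next, we construct for each chunk a random cut that tends to avoid its packets. The law of the cut is the same for all chunks and all codes, so adapting to the upstream links does not help a relay to anticipate it.

Let $p=\alpha/n<1$. Let $\xi_1,\dots,\xi_b$ be independent Bernoulli($p$) variables, and $N_j=\xi_1+\dots+\xi_j$. A \emph{rule} is a function $\ell=\ell(\xi_1,\dots,\xi_b)\in\{0,\dots,b\}$ such that, for each $j$, the indicator of $\{\ell\geq j\}$ is nonincreasing in $\xi_j$. Its \emph{gain} is $g=\E[\ell-N_\ell/p]$. For $0<\theta<1$ and independent copies $\ell_1,\ell_2,\dots$ of $\ell$, let
\[\nu=\sum_{j=1}^M\Pr\{\ell_1+\dots+\ell_{j-1}+b\leq(1-\theta)n\}.\]

\begin{lemma}\label{lem:cut}
For every rule and every $0<\theta<1$,
\[\gamma\geq\Big(1-\frac{2\gamma}{\theta(1-p)}\Big)\frac{g\nu}{n}.\]
\end{lemma}
\begin{IEEEproof}
Use the pattern $(1,\dots,1)$ on links $2,\dots,L$. Let $c_{i,y}$ be the label of the $y$th successful packet on link $i$. For $i\geq2$ and $0\leq x\leq y$, we have $m_{i,c}(x)\leq m_{i-1,c}(x)$, and therefore
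\[m_{i,c}(y)\leq m_{i-1,c}(x)+|\{j\in(x,y]:c_{i,j}=c\}|.\]
Thus, for any integers $0=\tau_0\leq\tau_1\leq\dots\leq\tau_L=n$, with $I_i=(\tau_{i-1},\tau_i]$,
\begin{equation}\label{eq:cut}
m_{L,c}(n)\leq\sum_{i=1}^L|\{y\in I_i:c_{i,y}=c\}|.
\end{equation}

Fix $c$. For $i\geq2$, let $\pi_c(y)$ refer to the sender $v_{i-1}$. Using extra randomness, draw $U_{i,y}$ uniformly from $[0,\pi_c(y))$ if $c_{i,y}=c$, and uniformly from $[\pi_c(y),1]$ otherwise. Given $\mathcal G_{i-1}$ and the variables $U_{i',y'}$ with $i'<i$, the variables $U_{i,1},\dots,U_{i,n}$ are independent and uniform on $[0,1]$. Hence all the $U_{i',y}$ with $i'\geq i$ are independent, uniform, and independent of $\mathcal G_{i-1}$.

Choose the cut backwards, for $i=L,\dots,2$. If $\tau_i-b\geq\theta n$, call link $i$ \emph{active}, apply the rule to $\xi_j=\mathbf 1\{U_{i,\tau_i-j+1}<p\}$, and set $\tau_{i-1}=\tau_i-\ell$. Otherwise set $\tau_{i-1}=\tau_i$. The expected number of active links is $\nu$. Define $w_{i,y}=\Pr\{y\in I_i\}$ and, for $i\geq2$,
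\[u_{i,y}=\Pr\{y\in I_i\mid U_{i,y}<p\},\qquad u'_{i,y}=\Pr\{y\in I_i\mid U_{i,y}\geq p\}.\]
None of these numbers depends on $c$. Dropping the indices, we have $w=pu+(1-p)u'$, and $u\leq u'$ by the definition of a rule. For $i\geq2$, all three vanish when $y\leq\theta n$. Moreover,
\begin{equation}\label{eq:sums}
\sum_{i\geq1}\sum_yw_{i,y}=n,\qquad\sum_{i\geq2}\sum_y(w_{i,y}-u_{i,y})=g\nu.
\end{equation}
The second identity holds because $\sum_yw_{i,y}=\E|I_i|$, while $p\sum_yu_{i,y}$ is the expected number of $y\in I_i$ with $U_{i,y}<p$.

For $i\geq2$, the interval $I_i$ depends only on the indicators $\mathbf 1\{U_{i',y'}<p\}$ with $i'\geq i$. Therefore
\begin{align*}
\Pr\{c_{i,y}=c,\ y\in I_i\mid\mathcal G_{i-1}\}&=\min\{\pi_c(y),p\}\,u+(\pi_c(y)-p)^+u'\\
&=\pi_c(y)\,u+(\pi_c(y)-p)^+\,\frac{w-u}{1-p}.
\end{align*}
Take expectations and sum over the chunks, each with its own cut. By Lemma~\ref{lem:spread}, the pair $(i,y)$ contributes at most
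\[w-(w-u)\Big(1-\frac{2\gamma}{\theta(1-p)}\Big)\]
to the resulting bound~\eqref{eq:cut} on $\E Z_L$. The pair $(1,y)$ contributes exactly $w_{1,y}$, since $I_1$ is independent of $\mathcal G_1$. The lemma follows from~\eqref{eq:sums} and~\eqref{eq:basic}.
\end{IEEEproof}

\begin{theorem}\label{thm:gap}
For all $\alpha\geq1$ and $L=M+1\geq2$,
\[1-C(\alpha,L)\geq\frac1{10}\sqrt{\frac M{M+\alpha}}.\]
If $M\to\infty$ and $\alpha/M\to\infty$, then $1-C(\alpha,L)\geq(1-o(1))\sqrt{2M/\alpha}$.
\end{theorem}
\begin{IEEEproof}
It is enough to prove these bounds for every $\gamma>1-C(\alpha,L)$.

For the first bound, we may assume $\gamma<1/4$. Take $\theta=1/2$ and $b=\lfloor n/(2M)\rfloor$, so that $\nu=M$. Let $\ell=b$ if $N_b<pb$, and $\ell=0$ otherwise. With $Y=N_b-pb$, the gain is $g=\E|Y|/(2p)$. If $V=\E Y^2$, then $\E Y^4\leq V+3V^2$, and H\"older's inequality gives
\[\E|Y|\geq\frac{V^{3/2}}{(\E Y^4)^{1/2}}\geq\frac V{\sqrt{1+3V}}.\]
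As $n\to\infty$, we have $p\to0$ and $V\to\alpha/(2M)$. Lemma~\ref{lem:cut} then yields $\gamma\geq(1-4\gamma)/(4s)$, where $s=\sqrt{1+3\alpha/(2M)}$. Hence $\gamma\geq1/(4s+4)\geq1/(8s)$, which implies the first bound.

For the second bound, we may assume $\gamma\leq2\sqrt{M/\alpha}$, so that $\gamma\to0$. For each pair $(\alpha,M)$, take $n$ so large that $p\to0$. Fix $0<\theta<1/2$ and $H>0$, and put
\[\delta=\sqrt{M/(2\alpha)},\qquad n_0=2n/M,\qquad b=\lfloor Hn_0\rfloor.\]
Note that $\delta^2pn_0=1$. Let $\ell$ be the largest maximizer of $(1-\delta)pj-N_j$ over $0\leq j\leq b$. This is a rule, because raising $\xi_j$ lowers exactly the values with index at least $j$.

Let $X(t)=\delta(pj-N_j)$ at $j=\lfloor tn_0\rfloor$. This process has independent centered increments of size at most $\delta\to0$, and its variance tends to $t$. By the functional central limit theorem, it converges on $[0,H]$ to a standard Brownian motion $B$. The function being maximized, multiplied by $\delta$, converges to $B(t)-t$, which almost surely has a unique maximizer $T_H$ on $[0,H]$. So $(\ell/n_0,X(\ell/n_0))$ converges in law to $(T_H,B(T_H))$. The means converge as well, by Doob's $L^2$ inequality.

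For $\lambda>0$, the maximum of $B(t)-\lambda t$ over $t\geq0$ is exponential with mean $1/(2\lambda)$. Differentiating at $\lambda=1$ shows that the maximizer has mean $1/2$. By monotone convergence, $\E T_H\uparrow1/2$ and $\E B(T_H)\uparrow1$ as $H\to\infty$.

It follows that $\E\ell\leq(1+o(1))n/M$. A sum of $\lfloor(1-2\theta)M\rfloor$ copies of $\ell$ thus has mean at most $(1-2\theta+o(1))n$, and variance at most $Mb^2=o(n^2)$. Since $b=o(n)$, Chebyshev's inequality gives $\nu\geq(1-2\theta-o(1))M$. Also $g=(\E B(T_H)+o(1))\,n/(\delta\alpha)$, and $M/(\delta\alpha)=\sqrt{2M/\alpha}$. By Lemma~\ref{lem:cut},
\[\gamma\geq\big((1-2\theta)\E B(T_H)-o(1)\big)\sqrt{2M/\alpha}.\]
Finally, let $\theta\to0$ and $H\to\infty$.
\end{IEEEproof}

\subsection{Small Chunks: A Vanishing Fraction of the Capacity}
For $\alpha\ll L$, Theorem~\ref{thm:gap} only bounds the rate away from $1$. We now use bursts of many different sizes. A relay cannot serve all of them well, and some size makes it build up a backlog.

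\begin{lemma}\label{lem:scales}
Let $d\geq1$ be an integer, and let $K$ be a power of two with $Kd\geq16(d+\log\alpha)$. If $M\geq\alpha2^dKd^2$, then $C(\alpha,L)\leq128(5+\log K)/d$.
\end{lemma}
\begin{IEEEproof}
Suppose otherwise. Then~\eqref{eq:basic} holds with $r=128(5+\log K)/d$ and $n$ arbitrarily large. Let $b_*$ be the largest power of two with $\alpha2^{d-1}Kb_*\leq rn/4$, so that $b_*>rn/(4\alpha2^dK)$. Define
\[\Phi_i=\sum_c\sum_{y=1}^nm_{i,c}(y)\in[0,n^2].\]
Given any random patterns on the links up to $i$, we shall find a random pattern for link $i+1$, independent of the seed, such that
\begin{equation}\label{eq:drop}
\E[\Phi_i-\Phi_{i+1}]\geq b_*rn.
\end{equation}
Summing over the $M$ relays then gives $M\leq n/(b_*r)<4\alpha2^dK/r^2\leq\alpha2^dKd^2$, a contradiction.

\emph{Patterns.} The pattern of \emph{scale} $b$ chooses a uniform residue modulo $b$. It places a burst in each window $y<n$ with that residue, and one in window $n$. The size of a burst is the distance to the previous burst, or to $0$ for the first one. Each size is at most $b$, and the $j$th successful packet lies in a window $y<j+b$.

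Let the \emph{backlog} $Q_c(y)\geq0$ be $m_{i,c}(y)$ minus the counter of $v_{i+1}$ at the end of window $y$. If the $j$th packet on link $i+1$ is effective and lies in window $y$, it adds $n+1-j$ to $\Phi_{i+1}$, and subtracts $n+1-y$ from the sum of the backlogs. Hence
\begin{equation}\label{eq:backlog}
\Phi_i-\Phi_{i+1}\geq\sum_{c,y}Q_c(y)-bZ_i.
\end{equation}

\emph{Busy periods.} Condition on $\mathcal G_i$. Let $A_c\subseteq\{1,\dots,n\}$ be the set of indices of the effective packets with label $c$ on link $i$. These sets are disjoint, and $|A_c|\leq\alpha$. Consider the $d$ \emph{levels} $h=2^jKb_*$, $0\leq j<d$. For each $c$ and $h$, feed the arrival times $A_c$ to an auxiliary single-server queue with service time $h$. An arrival at the instant when the queue empties starts a new busy period. A busy period with $N$ arrivals is an interval $P=[t,t+Nh)$, and
\begin{equation}\label{eq:front}
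|A_c\cap[t,y]|\geq(y-t+1)/h\qquad\text{for all integers }y\in P.
\end{equation}
Assign to $P$ the scale $b$, a power of two, for which $Kb\leq|P|<2Kb$. Since $1\leq N\leq\alpha$, all assigned scales lie in a fixed set of $J\leq d+\log\alpha$ values, each at least $b_*$.

A busy period at level $h$ is contained in one at level $2h$, which has at least as many arrivals and so is at least twice as long. Consequently, \emph{busy periods of the same chunk with the same scale are disjoint}, even if their levels differ.

Discard the periods that contain $n$. Their arrivals lie among the last $rn/4$ indices. Let $z=\E Z_i\geq rn$. At each level, the remaining periods contain at least $3z/4$ arrivals in expectation.

\emph{Starved periods.} Let $P$ be a remaining period of chunk $c$, with level $h$, $N$ arrivals, and scale $b$. Apply the pattern of scale $b$, and let $S_y$ be the number of successful packets with label $c$ in window $y$. Call $P$ \emph{starved} if $\sum_{y\in P}S_y\leq N/4$. In that case,~\eqref{eq:front} gives
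\begin{equation}\label{eq:area}
\sum_{y\in P}Q_c(y)\geq\frac{N|P|}2-\frac{N|P|}4\geq\frac{NKb}4.
\end{equation}
Call $y\in P$ \emph{heavy} if $\pi_c(y)>1/(32h)$. Window $y$ holds a burst with probability $1/b$, and in that case $S_y$ has mean at most $b\pi_c(y)$. The sum of $S_y$ over the non-heavy windows therefore has mean at most $N/32$, and exceeds $N/8$ with probability at most $1/4$. The sum over the heavy windows exceeds $N/8$ with probability at most
\[\sum_{y\text{ heavy}}\E\big[\min\{1,8S_y/N\}\mid\mathcal G_i\big]\leq\sum_{y\text{ heavy}}\frac1b\min\Big\{1,\frac{8b\pi_c(y)}N\Big\}.\]
As $N/b\leq2K/h$, we obtain
\begin{equation}\label{eq:starve}
N\Pr\{P\text{ starved}\mid\mathcal G_i\}\geq\frac{3N}4-\sum_{y\text{ heavy}}\min\Big\{\frac{2K}h,8\pi_c(y)\Big\}.
\end{equation}

\emph{Summing over the scales.} Fix $(c,y)$ with $\pi=\pi_c(y)>0$. It belongs to at most one period at each level. At most $3+\log K$ levels satisfy $1/(32\pi)<h\leq K/(4\pi)$, and the terms $2K/h$ of the larger levels add up to at most $16\pi$. So $(c,y)$ contributes at most $8\pi(5+\log K)$ in total to the sums in~\eqref{eq:starve}. Since $\sum_{c,y}\pi_c(y)=n$,
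\[\E\sum_PN\Pr\{P\text{ starved}\mid\mathcal G_i\}\geq\frac9{16}dz-8n(5+\log K)\geq\frac{dz}2,\]
by the choice of $r$. Write $\E_b$ for expectation under the pattern of scale $b$. From~\eqref{eq:backlog}, \eqref{eq:area} and the disjointness of the periods,
\[\sum_b\frac1b\,\E_b[\Phi_i-\Phi_{i+1}]\geq\frac{Kdz}8-Jz\geq Jz.\]
One of the $J$ terms is therefore at least $z$, and its scale satisfies~\eqref{eq:drop}.
\end{IEEEproof}

\begin{theorem}\label{thm:small}
There is an absolute constant $c_0$ such that, if $L\geq2\alpha$ and $\Lambda=\log(L/\alpha)$, then
\[C(\alpha,L)\leq\frac{c_0}{\Lambda}\log\frac{2\log L}{\Lambda}.\]
In particular, $C(\alpha,L)=O(1/\log L)$ if $\alpha\leq L^{1-\eta}$ for a fixed $\eta>0$. Also, $C(\alpha,L)\geq R>0$ implies $\alpha\geq L/(2\log L)^{c_0/R}$.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:count} gives $C(\alpha,L)\leq1$, so by taking $c_0\geq16$ we may assume $\Lambda\geq16$. Let $d=\lfloor(\Lambda-1)/3\rfloor\geq\Lambda/4$. Let $K$ be the least power of two with $Kd\geq16(d+\log\alpha)$, so that $K\leq128(\log L)/\Lambda$. If $K\leq2^d$, then $\alpha2^dKd^2\leq\alpha8^d\leq L/2\leq M$, and Lemma~\ref{lem:scales} applies. If $K>2^d$, the bound in that lemma exceeds $1$ and holds trivially. Substituting the estimates of $d$ and $K$ proves the displayed inequality, and the two consequences follow from it.
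\end{IEEEproof}

\subsection{Chunks of Size One: Forwarding}
We now show that the rate decays no faster than polylogarithmically in $L$, even without recoding. Precode the message into $q$ vectors. Every node keeps the distinct vectors that it has received on a stack, in the order of their first arrival. The stack of the source holds all $q$ vectors. For a parameter $W\geq1$, put $r=2/(W^2+1)$, $D_0=qe^{-W}$, and
\[f(d)=\frac r{d'}\ln\frac{d'}{D_0},\qquad\text{where }d'=\max\{d,eD_0\}.\]
In each slot, independently, a node sends the $d$th vector from the top of its stack with probability $f(d)$, if that vector exists. With the remaining probability, it sends a dummy packet. This is well defined, since $f$ is nonincreasing and $\int_0^qf=r(W^2+1)/2=1$. Maximizing the right-hand side over $w$ shows that
\begin{equation}\label{eq:kernel}
f(d)\geq\frac{rw}{\max\{d,D_0e^w\}}\qquad\text{for all }w>0.
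\end{equation}

\begin{lemma}\label{lem:lifo}
Let $a_1\leq\dots\leq a_j$ be nonnegative integers with $a_t\geq rt-\lambda$ for all $t$, where $\lambda\geq0$. For integers $D\geq1$ and $x\geq1$, let
\[e_x=\sum_{t\leq j:\,a_t\geq x}\frac r{\max\{a_t-x+1,D\}}.\]
Then $\sum_x\min\{e_x,1\}\geq rj-\lambda-D$.
\end{lemma}
\begin{IEEEproof}
Regard $x$ as a job of size $1$, available at the steps $t$ with $a_t\geq x$. Give each residue class modulo $D$ its own server. At each step, the server does up to $r/D$ units of work, always on the largest available unfinished job of its class. At step $t$, at least $a_t/D-1$ jobs of each class are available. By induction, each server has done at least $(rt-\lambda-D)/D$ work after step $t$. So the amounts $u_x\in[0,1]$ of work received by step $j$ satisfy $\sum_xu_x\geq rj-\lambda-D$.

Suppose $u_x>0$. Consider the last step at which $x$ is served, and let $h$ be the number of larger jobs of its class available then. These jobs are all finished, and none became available before $x$. Thus $x$ has been available for at least $(h+u_x)D/r$ steps, and $a_t-x+1\leq(h+1)D$ at each of them. Therefore $e_x\geq(h+u_x)/(h+1)\geq u_x$.
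\end{IEEEproof}

For the precode, here and in the next section, we use a standard fact.

\begin{lemma}\label{lem:rank}
A uniform $a\times b$ binary matrix with $a\geq b$ has rank less than $b$ with probability at most $2^{b-a}$. Its expected rank is at least $b-1$.
\end{lemma}
\begin{IEEEproof}
The expected number of nonzero vectors in its kernel is at most $2^{b-a}$. This gives the first claim. It also gives $\E\,2^{b-\mathrm{rank}}\leq2$, and Jensen's inequality gives the second claim.
\end{IEEEproof}

\begin{theorem}\label{thm:fwd}
For all $\alpha\geq1$, $L\geq2$ and $W\geq1$,
\[C(\alpha,L)\geq C(1,L)\geq\frac2{W^2+1}\Big(1-Le^{-W}\big(1+W+W^2/2\big)\Big).\]
In particular, $C(1,L)\geq(2-o(1))/\ln^2L$ as $L\to\infty$.
\end{theorem}
\begin{IEEEproof}
Let $n=\lfloor q/r\rfloor$, and select $n$ disjoint paths in the traffic. Number the selected packets on each link in order of time. The $j$th one on link $i+1$ is then later than the $j$th one on link $i$. Let $F_i(j)$ be the stack height of $v_i$ just after the $j$th selected packet on link $i$, and let $F_0(j)=q$. Put
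\[\Delta=qe^{-W}(1+W+W^2/2)+1+q^{2/3}.\]
We show by induction on $i$ that, with probability tending to $1$ as $q\to\infty$, we have $F_i(j)\geq rj-i\Delta$ for all $j\leq n$. This holds for $i=0$.

Condition on the choices of the nodes before $v_i$, and suppose that the claim holds for $i$. The heights $a_t$ of the stack of $v_i$ at its selected transmissions satisfy the hypothesis of Lemma~\ref{lem:lifo}, with $\lambda=i\Delta$. The $x$th vector from the bottom is sent in one of the first $j$ selected packets with probability at least $1-e^{-E_x}$, where
\[E_x=\sum_{t\leq j:\,a_t\geq x}f(a_t-x+1).\]
By~\eqref{eq:kernel} and Lemma~\ref{lem:lifo} with $D=\lceil D_0e^w\rceil$,
\[\sum_x(1-e^{-E_x})=\int_0^\infty e^{-w}\sum_x\min\{E_x,w\}\,dw\geq\int_0^Wwe^{-w}(rj-\lambda-D_0e^w-1)\,dw.\]
Since $rj-\lambda\leq q$, the last integral is at least $rj-\lambda-\Delta+q^{2/3}$. Each independent choice of $v_i$ changes the number of distinct vectors sent by at most $1$. By the bounded differences inequality~\cite{McD}, the bound $F_{i+1}(j)\geq rj-(i+1)\Delta$ fails with probability at most $\exp(-2q^{4/3}/n)$. A union bound over $j$ completes the induction.

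The sink thus collects at least $rn-L\Delta$ distinct vectors, with probability tending to $1$ uniformly over the traffics. By Lemma~\ref{lem:rank}, a uniformly random linear precode achieves every rate below the limit of $(rn-L\Delta)/n$. This is the stated bound. For the last claim, take $W=\ln L+3\ln\ln L$.
\end{IEEEproof}

\section{Arbitrary Traffics over General Networks}
In this section, the network has a source, a sink and $M\geq1$ relays, and any node may transmit to any other. A traffic is a fixed finite set of successful transmissions, each with a sender, a receiver, a sending time and a later arrival time. Its capacity is the largest number of time-respecting paths from the source to the sink that share no transmission. We fix $n$ such paths, and shorten them so that none visits a node twice.

We use the CC over $\mathbb F_2$ with $q$ chunks of size $\alpha$. At each transmission, the sender picks a uniform chunk, and sends a uniformly random combination of the vectors of that chunk that it holds. Let $\tau=n/q$. Following~\cite{HB11}, we call a collection of packets of one chunk \emph{dense} if their global encoding vectors are independent and uniform in $\mathbb F_2^\alpha$.

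\begin{lemma}\label{lem:tokens}
Let $M\leq w<\tau$ and $\delta=\sqrt{w/\tau}$. For each chunk, the sink receives a collection of $D$ packets which is dense given $D$, where, on a suitable probability space,
\[D\geq B-M\log(\tau/w)-\sum_{v=1}^MX_v.\]
Here $B$ is binomial with $\tau-\sqrt{w\tau}-w\leq\E B\leq\tau$. The $X_v$ are independent of each other, with $\Pr\{X_v=s\}=\delta(1-\delta)^s$ for $s\geq0$.
\end{lemma}
\begin{IEEEproof}
Put
\[\sigma=\lceil\log(\tau/w)\rceil-1,\qquad\mu=\frac{1-2^{-\sigma-1}}q,\qquad\beta=\frac{(1-\delta)\mu}{1-\delta\mu}.\]
Then $(1-\delta)\mu\leq\beta\leq\mu$, so $\tau-\sqrt{w\tau}-w\leq n\beta\leq\tau$.

\emph{Tokens.} Represent each packet of the chunk that the source sends by a new formal unit vector. Represent every other packet of the chunk by the resulting linear combination. We process the transmissions in order of sending time, and maintain a linearly independent family of formal vectors, called \emph{tokens}. A token either lies in the \emph{pool} of a relay that has received it, or is \emph{carried} by one of the $n$ paths. A path carries at most one token, which is the vector of its latest transmission.

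If the first transmission of a path belongs to the chunk, we make its unit vector a token with probability $q\beta$. The number $B$ of tokens created is thus binomial with parameters $n$ and $\beta$.

When a relay transmits on a path, we first move the token carried by that path, if any, to its pool. Let $s$ be the size of the pool now, and let $U$ be the span of all tokens outside this pool. If the transmission belongs to the chunk, its vector $x$ is uniform in a space containing the pool. The pool is independent modulo $U$, so $x\notin U$ with probability at least $1-2^{-s}$. If $x\notin U$ and $s\geq1$, some token of the pool can be exchanged for $x$ without destroying independence. The new token is then carried by the path.

We make this exchange only if $s>\sigma$. Using an extra coin, we make its conditional probability, given the past and the label, exactly $q\mu$. The numbers of tokens therefore evolve by the following step, in which $\zeta$ is an independent Bernoulli($\mu$) variable:
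\begin{equation}\label{eq:step}
\text{the path takes }\zeta\mathbf 1\{s>\sigma\}\text{ tokens, and the pool keeps }s-\zeta\mathbf 1\{s>\sigma\}.
\end{equation}
In the end, the sink has $D$ tokens, where $D$ is $B$ minus the total size of the pools. The tokens are linearly independent, and were selected without looking at the coefficients used by the source. Hence the corresponding packets are dense.

\emph{Comparison with a stationary system.} Both outputs of~\eqref{eq:step} are nondecreasing in $s$. So, with the same random variables driving the steps, the final pools can only grow if we enlarge the initial ones. Start the pools at $\sigma+X_v$, where the $X_v$ are independent and have the stated geometric law.

We claim that in this system the excesses $X_v$, and the numbers of tokens on the paths already started, remain mutually independent. Their laws remain geometric and Bernoulli($\beta$), respectively. Starting a path clearly preserves this property. A step~\eqref{eq:step} acts on one excess $X$ and the number $\xi$ of tokens on one path, and preserves $X+\xi$. Under the product law, for every $j\geq1$,
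\[\Pr\{\xi=1\mid X+\xi=j\}=\frac\beta{\beta+(1-\beta)(1-\delta)}=\mu.\]
The step thus resamples $(X,\xi)$ from its conditional law given $X+\xi$, and so preserves the product law. This holds whatever the order of the steps, and proves the claim. The final pools of the original system are therefore at most $\sigma+X_v$, with independent geometric $X_v$. Finally, $\sigma\leq\log(\tau/w)$.
\end{IEEEproof}

\begin{theorem}\label{thm:cc}
Let $0<\epsilon<1$. Over any network with $M$ relays, a CC with $q$ chunks of size $\alpha=k/q$ fails with probability at most $\epsilon$ on every traffic of capacity
\[n\geq k\left(1+8\sqrt{\frac{M+\ln(3q/\epsilon)}\alpha}\right)^2.\]
\end{theorem}
\begin{IEEEproof}
Let $u=\ln(3q/\epsilon)$ and $w=M+u$, so that $\sqrt\tau\geq\sqrt\alpha+8\sqrt w$. Apply Lemma~\ref{lem:tokens}. By the Chernoff bound, $B\geq\E B-\sqrt{2\tau u}$ except with probability $e^{-u}$. Since $(1-\delta)e^{\delta/2}\leq1-\delta/2$, we have $\E e^{\delta X_v/2}\leq2$. Hence $\sum_vX_v\leq2w/\delta=2\sqrt{w\tau}$ except with probability $2^Me^{-w}\leq e^{-u}$. Outside these two events, the inequality $\log x\leq1.1\sqrt x$ gives
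\[D\geq\tau-7\sqrt{w\tau}\geq(\sqrt\alpha+8\sqrt w)(\sqrt\alpha+\sqrt w)\geq\alpha+2u.\]
By Lemma~\ref{lem:rank}, a given chunk is undecodable with probability at most $3e^{-u}=\epsilon/q$. A union bound over the chunks finishes the proof.
\end{IEEEproof}

\begin{theorem}\label{thm:ccp}
Let $\alpha>M$. Over any network with $M$ relays, and uniformly over its traffics, a CC with a random linear precode achieves every rate below
\[1-\frac{2\sqrt{M\alpha}+M\log(\alpha/M)+\sqrt\alpha/2+1}{\alpha}.\]
Consequently, $1-C(\alpha,L)\leq5\sqrt{M/\alpha}$ for all $\alpha$ and $L=M+1$. If $M\to\infty$ and $\alpha/M\to\infty$, then $1-C(\alpha,L)\leq(2+o(1))\sqrt{M/\alpha}$.
\end{theorem}
\begin{IEEEproof}
Take $n=q\alpha$ with $q\to\infty$, and precode by a uniform $q\alpha\times k$ binary matrix. Apply Lemma~\ref{lem:tokens} with $\tau=\alpha$ and $w=M$. We have $\E(\E B-B)^+\leq\sqrt\alpha/2$ and $\E X_v=1/\delta-1$. So the number $D_c$ of tokens of chunk $c$ at the sink satisfies
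\[\E(\alpha-D_c)^+\leq2\sqrt{M\alpha}+M\log(\alpha/M)+\sqrt\alpha/2.\]
Keep $\min\{D_c,\alpha\}$ of these packets. By Lemma~\ref{lem:rank}, applied to the transpose, their expected rank falls short of their number by at most $1$.

It remains to show that the total rank is concentrated. The joint law of the $D_c$ can be generated from one independent pair (label, coin) for each of the at most $n(M+1)$ transmissions on the paths. Changing one pair moves, adds or removes at most one token in each of at most two chunks. The step~\eqref{eq:step} is monotone and conserves tokens, so it does not increase the $\ell^1$ distance between two configurations. Thus $\sum_c\min\{D_c,\alpha\}$ changes by at most $4$. By~\cite{McD}, this sum is within $n^{2/3}$ of its mean with probability tending to $1$.

Given the tokens, the ranks of the chunks are independent and bounded by $\alpha$, so their sum is concentrated as well. The precode is independent of all these variables, and Lemma~\ref{lem:rank} gives the stated rate. For the bounds on $C(\alpha,L)$, use $\log x\leq1.1\sqrt x$ and $\log x=o(\sqrt x)$. The first bound is trivial if $\alpha\leq M$.
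\end{IEEEproof}

Theorems~\ref{thm:gap} and~\ref{thm:ccp} together give the main result.

\begin{theorem}\label{thm:main}
Let $\alpha^*(\gamma,L)$ be the least $\alpha$ with $C(\alpha,L)\geq1-\gamma$. For all $L\geq2$ and $0<\gamma\leq1/20$,
\[\frac{L-1}{200\gamma^2}\leq\alpha^*(\gamma,L)\leq\left\lceil\frac{25(L-1)}{\gamma^2}\right\rceil.\]
As $L\to\infty$ and $\gamma\to0$, at any relative speed,
\[(2-o(1))\frac L{\gamma^2}\leq\alpha^*(\gamma,L)\leq(4+o(1))\frac L{\gamma^2}.\]
\end{theorem}
\begin{IEEEproof}
The first part of Theorem~\ref{thm:gap} gives $\alpha^*\geq M(1/(100\gamma^2)-1)\geq M/(200\gamma^2)$. In particular, $\alpha^*/M\to\infty$ as $\gamma\to0$, so the second part of that theorem applies. Both upper bounds follow from Theorem~\ref{thm:ccp}.
\end{IEEEproof}

\section{Discussion}
Table~\ref{tab} compares the chunk sizes for a relative gap $\gamma$. For arbitrary traffics, the sufficient size of~\cite{HB11} is reduced by a factor of order $(L^2/\gamma)\log(L/\gamma)$, and the topology becomes arbitrary. By the converse, the line is already a hardest network with a given number of relays, up to a constant factor in the chunk size.

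\begin{table}[h]
\centering
\caption{Chunk Sizes for a Fraction $1-\gamma$ of the Capacity, without Feedback ($L\to\infty$, $\gamma\to0$)}
\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
Traffic and network & Code & Chunk size & Reference\\\hline
Arbitrary, line & Precoded CC & $O(L^3\gamma^{-3}\log(L/\gamma))$ suffices & \cite{HB11}\\
Arbitrary, any network with $L-1$ relays & Precoded CC & $(4+o(1))L/\gamma^2$ suffices & Theorem~\ref{thm:ccp}\\
Arbitrary, line & Every GCC & $(2-o(1))L/\gamma^2$ is necessary & Theorem~\ref{thm:gap}\\
Known Bernoulli losses, line & Sequential chunks & $O(\gamma^{-2}\log(L/\gamma))$ suffices & cf.~\cite{NFT,YY,WYDZ}\\\hline
\end{tabular}
\end{table}

The last row follows from a known argument. Suppose that there is one transmission per slot, and that the smallest success probability $p$ is known. Send the chunks one after another, giving each $\lceil(1+\gamma/2)\alpha/p\rceil$ slots on every link. By the Chernoff bound and Lemma~\ref{lem:rank}, a chunk is lost somewhere with probability at most $2Le^{-\Omega(\gamma^2\alpha)}$. An erasure precode recovers the lost chunks.

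The advantage of probabilistic traffics suggested in~\cite{HB12} is therefore inherent once the code is optimized, and it is exponential. For a fixed $\gamma\leq1/20$, the chunk size is $O(\log L)$ under known Bernoulli losses and $\Theta(L)$ under arbitrary traffics. By Theorem~\ref{thm:small}, a code with chunks of size $O(\log L)$ can guarantee only a fraction $O(1/\log L)$ of the capacity.

The converses have three limits. They use traffics with very long runs of losses, which the model of~\cite{MHL,HB11} permits, and they do not address traffics in which such runs are bounded. They do not cover relays that combine different chunks, for instance by decoding the precode. They also bound the chunk size, and not the cost of every algorithm that could implement the code.

Two gaps remain open. For $1\ll L\ll\alpha$, the ratio of $1-C(\alpha,L)$ to $\sqrt{L/\alpha}$ is only known to lie asymptotically between $\sqrt2$ and $2$. For $\alpha\leq L^{1-\eta}$, the upper and lower bounds on $C(\alpha,L)$ differ by a factor of order $\log L$.

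\end{document}
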